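# Doubly Exponential Transients in Least-Squares Flexible-step MPC for Unknown Multi-Input Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transient of the flexible-step model predictive control algorithm of Pietschner, Ebenbauer, Gharesifard, and Suttner, which explores an unknown linear system only when its optimal control problem is infeasible. We use the configuration of their simulations: a least-squares estimator started at zero, the Euclidean norm as generalized Lyapunov function, an input-energy penalty, and isotropic Gaussian exploration. For every horizon, weights, and decay constant, we construct an open set of systems with $m$ inputs that satisfy the algorithm's convergence assumption, and whose norms and input conditioning do not depend on $m$. From suitable initial states that exceed the exploration amplitude by a constant factor, the state grows by a factor of at least $2^{2^{cm}}$, except with probability exponentially small in $m$. The growth remains doubly exponential if the amplitude scales like $|x|^\beta$ with $\beta<1$. This threshold is sharp. For a full-column-rank input matrix, a sufficiently large amplitude proportional to $|x|$ gives, with high probability, exponential decay with a singly exponential overshoot.

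## I. Introduction

A controller that learns an unstable system online pays for the missing model with a transient. One option is to excite the system in open loop, identify it, and then apply model predictive control (MPC). Because the state can grow considerably during such an experiment, it is attractive to start controlling early and to explore as little as possible.

The algorithm in [1] implements this idea within the flexible-step framework of [2]. It applies optimal inputs for the current model whenever an average descent constraint can be met, and it explores otherwise. The main theorem of [1] states that the state converges to the origin. A single-input simulation shows a much smaller transient than under pre-exploration, but no transient bound is given. We ask what kind of bound can be added to this theorem.

Some growth is unavoidable. Chen and Hazan [3] show that every controller suffers a transient of size $2^{\Omega(n)}$ on some fully actuated system of order $n$ and bounded norm. Singly exponential guarantees are obtained in [3], [4] with probing inputs that dominate the state. Smaller transients are possible under spectral assumptions [5], and the exact minimax peak of a scalar problem is found in [6]. The doubly exponential estimate discussed in [4] is an upper bound for a different controller, due to Cusumano and Poolla.

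It is also classical that poor excitation can cause bursts [7], and that least-squares estimates can come close to losing controllability. For this reason, adaptive controllers often modify the estimate [8], [9] or project it onto a known set [10]. Our mechanism belongs to this family. Its new feature is that it requires no unlikely event and reproduces itself, with each burst creating the conditions for a much larger one. We are not aware of an earlier doubly exponential lower bound for least-squares certainty-equivalent control of noise-free linear time-invariant (LTI) systems.

*Contributions:* For the configuration specified in Section II, we construct systems on which the algorithm squares the ratio of state norm to exploration amplitude, up to a constant, at least once every $N+2$ steps. With high probability, the number of repetitions is proportional to the number of inputs (Theorem 1). The initial ratio must exceed a constant. The horizon $N$, the weights, the decay constant, and the rule for choosing the flexible step are arbitrary. On these systems, avoiding pre-exploration turns a singly exponential transient into a doubly exponential one. We also show that linear scaling of the amplitude is the exact threshold among power laws. Given bounds on the system matrices and on the conditioning of the input matrix, it yields an exponential estimate with high probability (Theorem 2).

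Section II specifies the algorithm, and Section III constructs the systems. The lower bound is proved in Section IV. Section V treats other exploration strategies, and Section VI concludes.

## II. Problem statement and components of the algorithm

Consider the unknown system
$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m. \tag{1}$$

*Notation:* We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. Put $\Theta:=[A\;\,B]$ and $z(t):=(x(t),u(t))$. Let $S_t$ be the span of $z(0),\dots,z(t-1)$, and let $\Pi_t$ be the orthogonal projector onto $S_t$. Let $U_t$ be the span of $u(0),\dots,u(t-1)$. •

Fix a horizon $N\ge1$, positive weights $\sigma_1,\dots,\sigma_N$ with sum at least one, and $\alpha\in(0,1)$. Let $f$ and $\phi$ be continuous functions with $0\le f(x),\phi(x)\le\lambda|x|^2$. We call $(N,\sigma_1,\dots,\sigma_N,\alpha,\lambda)$ the *tuning* and set $\kappa:=\max\{1,1/\min_k\sigma_k\}$. The problem $\mathrm{OCP}(\hat A,\hat B,x_0)$ is to minimize
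$$\sum_{k=0}^{N-1}\big(|\nu_k|^2+f(x_k)\big)+\phi(x_N)$$
subject to $x_{k+1}=\hat Ax_k+\hat B\nu_k$ and
$$\sum_{k=1}^N\sigma_k|x_k|\le(1-\alpha)|x_0|. \tag{2}$$
We call $(\nu_0,\dots,\nu_{N-1})$ a *plan*. The simulations in [1] use $f=\phi=0$. The hypothesis of the convergence result [1, Theorem 2] is the following.

**Assumption 1.** The problem $\mathrm{OCP}(A,B,x_0)$ is feasible for every $x_0$.

The least norm estimator of [1, Example 1], with the Frobenius norm and initial estimate zero, is
$$[\hat A_t\;\,\hat B_t]=[x(1)\cdots x(t)]\,[z(0)\cdots z(t-1)]^+=\Theta\Pi_t. \tag{3}$$
Let $g_1,g_2,\dots$ be independent vectors with law $\mathcal N(0,I_m/m)$, and let $T:=(m+1)(n+1)-1$. With these choices, [1, Algorithm 2] takes the following form.

**Algorithm 1.** The estimate (3) is updated after every time step.

1. If $\mathrm{OCP}(\hat A_t,\hat B_t,x(t))$ is feasible, go to 2. Otherwise go to 3.
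2. Compute an optimal plan and choose $\ell\in\{1,\dots,N\}$ with $|x_\ell|\le(1-\alpha)|x_0|$. Apply $\nu_0,\dots,\nu_{\ell-1}$ and go to 1.
3. Apply inputs $u(t)=\varepsilon_tg$, where $g$ is the next unused Gaussian vector, until the estimate changes or $T$ steps have passed. Go to 1.

The times at which line 1 is executed are *decision times*, and the steps in line 3 are *exploring steps*. The minimizer, the number $\ell$, and the *amplitude* $\varepsilon_t>0$ may be chosen by arbitrary causal measurable rules. In the simulations of [1], the amplitude is constant.

## III. A family of well-behaved LTI systems

Let $m=2p$ and $n=(N+2)p$. Split the state into blocks $x^0,\dots,x^{N+1}\in\mathbb R^p$ and the input into blocks $u^0,u^1\in\mathbb R^p$. Define $\Theta_*=[A_*\;\,B_*]$ by
$$\begin{aligned}x^0(t+1)&=u^0(t),\\ x^1(t+1)&=a\sum_{i=1}^{N+1}i\,x^i(t)+u^1(t),\\ x^{i+1}(t+1)&=\gamma\,x^i(t),\qquad 1\le i\le N.\end{aligned} \tag{4}$$
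This controllable system consists of $p$ decoupled copies of one two-input system, and $B_*$ has orthonormal columns. Set
$$\Psi:=\Big(\sum_{i=1}^{N+1}i^2\Big)^{1/2},\qquad \gamma:=\frac{1-\alpha}{2(1+5\Psi)\sum_k\sigma_k},\qquad L:=200\kappa\Psi^2.$$
The constant $a\ge5000\kappa\Psi$ is fixed in Lemma 1 below.

If the system is known, it is easy to stabilize. The feedback $u^0=0$, $u^1=-a\sum_i i\,x^i$ gives a closed-loop matrix of norm at most $2\gamma$ whenever $\|\Theta-\Theta_*\|\le\gamma/(1+a\Psi)$. All these systems satisfy Assumption 1, as well as
$$1+\|\Theta\|\le2a\Psi. \tag{5}$$

Call a unit vector $d=(d^0,d^1)\in\mathbb R^m$ *balanced* if $|d^1|^2\in[0.4,0.6]$. For such $d$, define states $e_0,\dots,e_{N+1}$ that each have one nonzero block. Block $0$ of $e_0$ is $d^0/|d^0|$, and for $i\ge1$, block $i$ of $e_i$ is $d^1/|d^1|$. These states are orthonormal, and their span $F_d$ is invariant under $A_*$. It contains the unit vector
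$$b:=B_*d=|d^0|e_0+|d^1|e_1.$$
Let $\psi$ be the linear functional on $F_d$ with $\psi(e_i)=i$. Its norm is $\Psi$, and
$$|A_*x-a\psi(x)e_1|\le\gamma|x|\qquad\text{for } x\in F_d. \tag{6}$$

Let $P_j$ be the orthogonal projector onto $X_j:=\operatorname{span}\{b,\dots,A_*^{j-1}b\}$, with $P_0=0$. For $1\le j\le N$, let $y_j$ be the normalization of $(I-P_j)A_*^jb$. Given $\theta_1,\theta_2,\ldots\in[-L,L]$, put
$$\xi_j:=A_*^jb+\sum_{i=1}^j\theta_iA_*^{j-i}b.$$
For $j\le N$, the last nonzero coordinate of $\xi_j$ is $\gamma^j|d^1|$, at $e_{j+1}$. Hence $\xi_0,\dots,\xi_{j-1}$ is a basis of $X_j$ for $j\le N+1$. By compactness, the Gram matrix of $\xi_0,\dots,\xi_N$ and its inverse are bounded in terms of $a$ and the tuning.

**Lemma 1.** *There is $a\ge5000\kappa\Psi$, depending only on the tuning, such that for all balanced $d$ and all $\theta_i\in[-L,L]$,*
$$|\xi_j|\ge1,\qquad|\psi(P_j\xi_j)|\ge|\xi_j|/3\qquad(1\le j\le N+1),$$
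$$|\psi(y_j)|\ge1/5\qquad(1\le j\le N).$$

*Proof.* In the coordinates $e_i$, these quantities do not depend on $p$. We let $a\to\infty$. All limits below are uniform in $d$ and $\theta$.

We have $a^{-j}\xi_j\to|d^1|e_1$. For $j\ge2$, the space $X_j$ is spanned by $b,A_*e_1,\dots,A_*e_{j-1}$. It therefore has the basis
$$b,\qquad e_1+(\gamma/a)e_2,\qquad e_{i+1}-ie_2\quad(2\le i\le j-1).$$
Thus $X_j$ converges to the sum of $\operatorname{span}\{e_0,e_1\}$ and the orthogonal complement of $w_j:=\sum_{i=2}^j(i-1)e_i$ in $\operatorname{span}\{e_2,\dots,e_j\}$. Consequently, $\psi(P_j\xi_j)/|\xi_j|$ tends to $1$ for $j\ge2$. For $j=1$, it tends to $|d^1|^2\ge0.4$.

Up to sign, $y_1$ tends to $|d^0|e_1-|d^1|e_0$, on which $\psi$ takes the value $|d^0|>0.6$. For $j\ge2$, the line through $y_j$ tends to the line through $\bar y:=e_{j+1}-jw_j/|w_j|^2$. From $|w_j|^2=(j-1)j(2j-1)/6$ and $\psi(w_j)=(j-1)j(j+1)/3$, we obtain
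$$\psi(\bar y)=-\frac{j+1}{2j-1},\qquad|\bar y|^2=1+\frac{6j}{(j-1)(2j-1)}\le5.$$
The limit of $|\psi(y_j)|$ is therefore at least $1/(2\sqrt5)>1/5$. ∎

## IV. Transients for unknown LTI systems

### A. Estimates after an exploring step

**Lemma 2.** *The following statements hold under Algorithm 1.*

*(i) The matrix $\hat B_t$ vanishes on $U_t^\perp$, and all inputs of an optimal plan at time $t$ lie in $U_t$.*

*(ii) Every feasible plan satisfies $|x_k|\le\kappa|x_0|$ and $|\hat B_t\nu_k|\le\kappa(1+\|\Theta\|)|x_0|$.*

*(iii) Suppose that the component of $u(t)$ orthogonal to $U_t$ is $sd$, with $s>0$ and $|d|=1$. Put $r:=(I-\Pi_t)z(t)$. Then*
$$\Pi_{t+1}(0,d)=\frac{s\,r}{|r|^2},\qquad\hat B_{t+1}d=\frac{s\,\Theta r}{|r|^2}.$$

*Proof.* If $u\perp U_t$, then $(0,u)\perp S_t$, so $\hat B_tu=0$. Projecting a plan onto $U_t$ thus preserves the predicted states, and it lowers the cost unless the plan already lies in $U_t$. This gives (i).

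Part (ii) follows from (2), from $\hat B_t\nu_k=x_{k+1}-\hat A_tx_k$, and from $\|\hat A_t\|\le\|\Theta\|$.

For (iii), use $\Pi_t(0,d)=0$, $\langle r,(0,d)\rangle=s$, and $\Pi_{t+1}=\Pi_t+rr^\top/|r|^2$. ∎

Part (iii) is the source of the growth. If a new input direction is probed with amplitude $\varepsilon$ at an unfamiliar state of size $M$, its estimated gain is of order $\varepsilon/M$. A plan that relies on this direction then needs an input of order $M^2/\varepsilon$. System (4) is designed so that this happens repeatedly.

### B. One round of exploration and exploitation

Let $\eta\in(0,1)$ be a small parameter.

**Definition 1.** A *round* of size $M>0$ and balanced direction $d$ starts at time $\tau$ if the following conditions hold, where $b=B_*d$.

- (R1) $|x(\tau)-Mb|\le\eta M$.
- (R2) Either $\tau$ is a decision time, or a plan is being executed whose remaining inputs, at most $N-1$ in number, lie in $U_\tau$ and satisfy $|u(\tau+i-1)-M\theta_id|\le\eta M$ with $|\theta_i|\le L$.
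- (R3) $|\Pi_\tau(x,0)|\le\eta|x|$ for all $x\in F_d$.
- (R4) $U_\tau\subseteq U'\oplus\mathbb Rd$ for a subspace $U'\perp d$ such that $|\langle x,B_*u\rangle|\le\eta|x||u|$ for all $x\in F_d$ and $u\in U'$.
- (R5) $\operatorname{dist}((0,u),S_\tau)\le\eta|u|$ for all $u\in U_\tau$. •

Let $W_t\subseteq\mathbb R^p$ be the span of all blocks of $x(0),\dots,x(t)$ and $u(0),\dots,u(t-1)$. We call $g=(g^0,g^1)$ *fresh at time $t$* if, for $i=0,1$, we have $|g^i|^2\in[0.45,0.55]$ and the projection of $g^i$ onto $W_t$ has norm at most $\eta/20$. The properties of fresh vectors are collected in Lemma 4 in the Appendix.

**Lemma 3.** *There are $\eta>0$ and $C_0\ge1$, depending only on the tuning, with the following property. Suppose that $\|\Theta-\Theta_*\|\le\eta/2$ and that a round of size $M$ starts at time $\tau$. Then the next exploring step occurs at a time $t\in\{\tau+1,\dots,\tau+N\}$, and $|x(t)|\le C_0M$.*

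*Suppose further that $C_0\varepsilon_t\le\eta M$ and that the Gaussian vector used at time $t$ is fresh. Then $U_{t+2}=U_\tau\oplus\mathbb Rd'$ for a balanced $d'\perp U_\tau$. Conditions (R1)–(R4) hold at time $t+2$ with direction $d'$ and a size $M'$, and*
$$M'\ge\frac{M^2}{C_0\varepsilon_t},\qquad\operatorname{dist}\big((0,d'),S_{t+2}\big)\le\frac{C_0\varepsilon_t}{M}. \tag{7}$$

*Proof.* The constants implied by $O(\cdot)$ and $\asymp$ depend only on the tuning, and in particular not on $\eta$, $p$, or $\tau$. We take $\eta$ sufficiently small and $C_0$ sufficiently large in terms of these constants, with $\eta\le\gamma/(1+a\Psi)$.

Write $U:=U_\tau$. By (R4) and $\langle b,e_1\rangle\le\sqrt{0.6}$, all $u\in U$ and $\zeta\in\mathbb R$ satisfy
$$|B_*u+\zeta e_1|^2\ge(1-\eta)(1-\sqrt{0.6})(|u|^2+\zeta^2).$$
Hence
$$|B_*u+\zeta e_1|\ge(|u|+|\zeta|)/4. \tag{8}$$

*Step 1: The trajectory up to the first decision time after $\tau$.* Suppose that $\tau$ is itself a decision time. By (R1) and (R3), the zero plan has predicted states $x_1,\dots,x_N=O(\eta M)$. It is feasible and has cost $f(x(\tau))+O(\eta^2M^2)$. All inputs of an optimal plan are therefore $O(\eta M)$.

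Thus, in both cases of (R2), the first decision time after $\tau$ is $t=\tau+j$ with $1\le j\le N$. For $1\le i\le j$, the input $u(\tau+i-1)$ lies in $U$ and equals $M\theta_id+O(\eta M)$ with $|\theta_i|\le L$. Set $\theta_i:=0$ for $i>j$. Then $U_t=U$ and, for $0\le i\le j$,
$$x(\tau+i)=M\xi_i+O(\eta M). \tag{9}$$
In particular, $|x(t)|=O(M)$.

By (R3), (R5), and (9), we have $(I-\Pi_\tau)z(\tau+i)/M=(\xi_i,0)+O(\eta)$ for $i<j$. Since the Gram matrix of $\xi_0,\dots,\xi_N$ is uniformly invertible, it follows for $i\le j$ that
$$\Pi_{\tau+i}=\Pi_\tau+\operatorname{diag}(P_i,0)+O(\eta). \tag{10}$$
Together with (3), (R3), and (R5), this gives, for $x\in F_d$ and $u\in U$,
$$\hat A_{\tau+i}x=A_*P_ix+O(\eta|x|),\qquad\hat B_{\tau+i}u=B_*u+O(\eta|u|). \tag{11}$$

*Step 2: Infeasibility at time $t$.* Take any plan, and let $u$ be the projection of its first input onto $U$. By Lemma 2(i), (9), and (11),
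$$x_1=MA_*P_j\xi_j+B_*u+O\big(\eta(M+|u|)\big).$$
Using (6), (8), and Lemma 1, we find
$$\begin{aligned}|x_1|&\ge\tfrac14\big(\tfrac a3M|\xi_j|+|u|\big)-M|\xi_j|-O\big(\eta(M+|u|)\big)\\&\ge\big(\tfrac a{12}-2\big)M|\xi_j|>\kappa|x(t)|.\end{aligned}$$
By Lemma 2(ii), no plan is feasible. The algorithm therefore explores at time $t$.

*Step 3: The new estimate.* Let $sd'$ be the component of $u(t)$ orthogonal to $U$, with $s>0$ and $|d'|=1$. By Lemma 4, $d'$ is balanced and $s\asymp|u(t)|\asymp\varepsilon_t$. Since $u(t)=O(\eta M)$, equations (9)–(11) extend to $i=j+1$. Moreover,
$$r:=(I-\Pi_t)z(t)=M\big((I-P_j)\xi_j,0\big)+O(\eta M).$$
Hence $|r|\asymp M$ and $r/|r|=(y_j,0)+O(\eta)$. Put $\delta:=s/|r|\asymp\varepsilon_t/M$. Lemma 2(iii) and (11) give, for $u\in U$ and $\mu\in\mathbb R$,
$$\hat B_{t+1}(u+\mu d'/\delta)=B_*u+\mu A_*y_j+O\big(\eta(|u|+|\mu|)\big). \tag{12}$$
By (6), (8), and $|\psi(y_j)|\ge1/5$, the norm of this vector is at least
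$$\tfrac14\big(|u|+\tfrac a5|\mu|\big)-|\mu|-O\big(\eta(|u|+|\mu|)\big)\ge\frac{|u|+a|\mu|}{25}. \tag{13}$$
In particular, $\hat B_{t+1}d'\ne0=\hat B_td'$. The estimate has changed, so $t+1$ is a decision time.

*Step 4: Feasibility at time $t+1$.* Write $P:=P_{j+1}$ and $\bar x_0:=M\xi_{j+1}$. Define recursively
$$\bar\mu_k:=-\frac{\psi(P\bar x_k)}{\psi(y_j)},\qquad\bar x_{k+1}:=A_*(P\bar x_k+\bar\mu_ky_j).$$
By (6), $|\bar x_{k+1}|\le\gamma(1+5\Psi)|\bar x_k|$. The choice of $\gamma$ then gives $\sum_k\sigma_k|\bar x_k|\le(1-\alpha)|\bar x_0|/2$. By (9), (11), and (12), the plan with inputs $\bar\mu_kd'/\delta$ has predicted states $\bar x_k+O(\eta M)$. Since $|\bar x_0|\ge M$, this plan is feasible.

*Step 5: The optimal plan is large.* Let $\rho:=|x(t+1)|\asymp M$. By Lemma 2(i), the optimal inputs have the form $\nu_k=u_k+\mu_kd'/\delta$ with $u_k\in U$. Lemma 2(ii), (5), and (13) yield
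$$|u_k|=O(M),\qquad|\mu_k|\le50\kappa\Psi\rho. \tag{14}$$
The first predicted state is
$$x_1=A_*(P\bar x_0+\mu_0y_j)+B_*u_0+O(\eta M),$$
and $|x_1|\le\kappa\rho$. By (6), (8), and (14),
$$\tfrac a4\,|\psi(P\bar x_0)+\mu_0\psi(y_j)|\le(\kappa+2+50\kappa\Psi)\rho\le53\kappa\Psi\rho.$$
Since $a\ge5000\kappa\Psi$, the absolute value on the left is at most $\rho/20$. On the other hand, Lemma 1 gives $|\psi(P\bar x_0)|\ge|\bar x_0|/3\ge0.3\rho$. Therefore
$$|\mu_0|\ge\rho/(4\Psi),\qquad|\mu_k/\mu_0|\le L. \tag{15}$$

*Step 6: The next round.* Replace $d'$ by $-d'$ if necessary, so that $\mu_0>0$. Set $M':=\mu_0/\delta\asymp M^2/\varepsilon_t$. By (14),
$$\nu_k=M'\big((\mu_k/\mu_0)d'+O(\delta)\big),\qquad z(t+1)=M'\big((0,d')+O(\delta)\big).$$
This proves (7). Because $\delta=O(\eta/C_0)$ and $\|B-B_*\|\le\eta/2$, conditions (R1) and (R2) follow from (15) when $C_0$ is large.

The states $x(0),\dots,x(t)$ and the space $B_*U$ lie in $W_t^{N+2}$. Lemma 4 therefore gives (R4) with $U'=U$. It also gives $|\Pi_{t+1}(x,0)|\le\eta|x|/2$ for $x\in F_{d'}$.

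Finally, $|\Pi_{t+1}(0,d')|=\delta$ by Lemma 2(iii). Hence $\Pi_{t+2}-\Pi_{t+1}$ is the projector onto a line through $(0,d')+O(\delta)$. It maps $(x,0)$ to a vector of norm $O(\delta|x|)$, and (R3) follows. ∎

### C. Main result

**Theorem 1.** *Fix a tuning and $\beta\in[0,1)$. There are $c,C>0$, depending only on these, such that the following holds for every even $m$. Let $\|\Theta-\Theta_*\|\le c$, and let $x(0)=MB_*d_0$ with $M>0$ and $d_0$ balanced. Suppose that $\varepsilon_t\le\varepsilon|x(t)|^\beta$ at all exploring steps, and that*
$$Q:=c\,M^{1-\beta}/\varepsilon\ge2.$$
*Then Assumption 1 holds and, with probability at least $1-Ce^{-cm}$, the state of (1) under Algorithm 1 satisfies*
$$\max_{0\le t\le m}|x(t)|\ \ge\ Q^{(2-\beta)^{cm}}\,|x(0)|.$$

*Proof.* Take $\eta$ and $C_0$ from Lemma 3, and let $c\le\eta/2$. Assumption 1 was verified in Section III.

Since $S_0$ and $U_0$ are trivial, a round of size $M_0:=M$ starts at time $0$. We construct further rounds, of sizes $M_i$ and directions $d_i$, as long as the Gaussian vectors used are fresh. Put $Q_i:=M_i^{1-\beta}/(C_0^2\varepsilon)$. For small $c$, the hypothesis $Q\ge2$ gives
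$$Q_0\ge2Q,\qquad Q_0\ge\frac1{\eta(1-2^{\beta-1})}.$$
Because $(2-\beta)^i\ge1+i(1-\beta)$, these inequalities imply
$$\sum_{i\ge0}Q_0^{-(2-\beta)^i}\le\eta. \tag{16}$$

Suppose that round $i$ has started and that $Q_l\ge Q_0^{(2-\beta)^l}$ for all $l\le i$. At the next exploring step, $|x(t)|\le C_0M_i$. Hence $C_0\varepsilon_t/M_i\le1/Q_i\le\eta$. If the Gaussian vector is fresh, Lemma 3 gives (R1)–(R4) at time $t+2$, together with
$$M_{i+1}\ge Q_iM_i,\qquad Q_{i+1}\ge Q_i^{2-\beta},\qquad\operatorname{dist}\big((0,d_{i+1}),S_{t+2}\big)\le1/Q_i.$$
The vectors $d_1,\dots,d_{i+1}$ form an orthonormal basis of $U_{t+2}$, and the spaces $S_t$ increase with $t$. Summing the distance bounds of all rounds and using (16), we obtain (R5). Thus round $i+1$ starts, at most $N+2$ steps after round $i$.

Let $k:=\lceil cm\rceil$. For small $c$ and large $m$,
$$(k+1)(N+2)\le\frac{\eta^2m}{800(N+4)}\le m.$$
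By Lemma 4 and a union bound, the first $k+1$ Gaussian vectors are then all fresh with probability at least $1-Ce^{-cm}$. On this event, round $k+1$ starts by time $m$. By (R1), the state at that time has norm at least
$$M_{k+1}/2\ge MQ_k/2\ge MQ^{(2-\beta)^k}.$$
The finitely many remaining values of $m$ are covered by enlarging $C$. ∎

For a constant amplitude, that is $\beta=0$, the overshoot is at least $(c|x(0)|/\varepsilon)^{2^{cm}}$, although the state converges to the origin almost surely by [1, Theorem 2]. Gentler exploration increases this lower bound.

**Remark 1 (Regularization).** Theorem 1 also holds for the regularized estimate $\Theta Z(Z^\top Z+\varrho^2I)^{-1}Z^\top$, where $Z=[z(0)\cdots z(t-1)]$ and $0<\varrho\le c|x(0)|$. To see this, give each $z(t)$ an additional coordinate of its own, with value $\varrho$, and extend $\Theta$ by zero. The regularized estimate is the restriction of the resulting map $\Theta\Pi_t$ to the original coordinates. Lemma 2 holds unchanged in the enlarged space. In the proof of Lemma 3, the additional coordinates have size at most $\eta M$ and are absorbed by the existing error terms. •

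## V. Other exploration strategies

First consider pre-exploration by $T$ Gaussian inputs of constant amplitude $\varepsilon$, for a system that satisfies Assumption 1. Afterwards, all predictions are almost surely exact [1, Remark 5]. If $R\ge\max\{1,\|\Theta\|\}$, the expected peak is therefore at most $\kappa R^T(|x(0)|+T\varepsilon)$. On the systems of Theorem 1, this bound is $2^{O(m^2)}(|x(0)|+\varepsilon)$.

The next result shows that pre-exploration can still be avoided, and that the condition $\beta<1$ in Theorem 1 is sharp. The idea of probing with inputs that dominate the state is taken from [3], [4]. The dimension count is in the spirit of [11].

**Theorem 2.** *Suppose that Assumption 1 holds, that $\|\Theta\|\le R$, and that $|Bu|\ge|u|/R$ for all $u$, where $R\ge1$. Let $\omega\in(0,1)$, and choose $\varepsilon_t=K|x(t)|$ with $K\ge4R^2m^{5/2}/\omega$. Put*
$$\Lambda:=\max\Big\{R^N(1+4\kappa NR^2),\ R\big(1+K\sqrt{2(n+m)/\omega}\big)\Big\}.$$
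*Then, for every $x(0)$, with probability at least $1-\omega$, the state of (1) under Algorithm 1 satisfies, for all $t$,*
$$|x(t)|\le\Big(\frac{\Lambda}{1-\alpha}\Big)^{n+m+1}(1-\alpha)^{t/N}|x(0)|.$$

*Proof.* We first show that, almost surely, every exploring step enlarges $S_t$. Let $t$ be such a step, and let $\tau\le t$ be the last decision time. Almost surely $x(t)\ne0$, because the problem is feasible at the origin and a preceding exploring step reaches the origin with probability zero.

The set $\{u:(x(t),u)\in S_t\}$ is empty or affine. It thus has probability zero unless it equals $\mathbb R^m$. In that case, $S_t=X\times\mathbb R^m$ with $X=\operatorname{span}\{x(0),\dots,x(t)\}$, and $\Theta S_t\subseteq X$. The estimate, which is unchanged since $\tau$, then predicts every trajectory from $x(\tau)$ correctly. By Assumption 1, the problem at time $\tau$ was feasible, which is a contradiction.

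The distance of each of $g_1,\dots,g_m$ from the span of the others has the law of $|\mathcal N(0,1/m)|$. With probability at least $1-\omega/2$, all these distances are at least $\omega/(2m^{3/2})$. By Markov's inequality, $\sum_{i\le n+m}|g_i|^2\le2(n+m)/\omega$ with probability at least $1-\omega/2$. Assume both events.

By Lemma 2(i), every $u\in U_t$ is a combination $\sum_ic_ig_i$ of those among $g_1,\dots,g_m$ that were used before time $t$. The distance bound gives $\sum_i|c_i|\le2m^{5/2}|u|/\omega$. Each corresponding vector $(0,g_i)$ is within $1/K$ of $S_t$. Hence $\operatorname{dist}((0,u),S_t)\le|u|/(2R^2)$, and so $|\hat B_tu|\ge|u|/(2R)$. By Lemma 2(ii), all optimal inputs satisfy $|\nu_k|\le4\kappa R^2|x_0|$.

Divide time into segments, each of which is an executed plan or a single exploring step. A segment has at most $N$ steps, during which the state norm grows by a factor of at most $\Lambda$. At most $n+m$ segments enlarge $S_t$. Every other segment is a plan whose predictions are exact by (3), so it contracts the norm by the factor $1-\alpha$. At least $t/N-1$ segments are complete at time $t$, and the claim follows. ∎

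For fixed tuning, $R$, and $\omega$, and with the smallest admissible $K$, the overshoot in Theorem 2 is $2^{O(n\log n)}$. By [3], this is optimal up to the logarithm in the exponent, since the systems used there have $B=I$ and thus satisfy Assumption 1.

Finally, [1, Example 2] also offers a deterministic exploring sequence, made of impulses, whose first entry is zero. For this choice, the convergence theorem does not extend to noisy measurements. The noisy simulation in [1] uses Gaussian exploration and is not affected by the following observation.

**Proposition 1.** *Suppose that each visit to line 3 starts an exploring sequence whose first entry is zero. Suppose that the optimal control problem and the pseudoinverse formula in (3) use measurements $\tilde x(t)=x(t)+e(t)$, where the errors $e(t)$ are independent and have densities. Then, however small the errors are, $x(t)=A^tx(0)$ for all $t$ almost surely.*

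*Proof.* As long as all past inputs vanish, $\hat B_t=0$, and every optimal plan is zero. If $\hat A_{t+1}=\hat A_t$, the normal equations give $(\tilde x(t+1)-\hat A_t\tilde x(t))\tilde x(t)^\top=0$. This event has probability zero. Line 3 is therefore always left after its first input, which is zero. By induction, all inputs vanish. ∎

## VI. Conclusions

We showed that the convergence theorem of [1] cannot be complemented by a singly exponential transient bound for the least-squares configuration of Section II. With sublinear exploration amplitude, doubly exponential growth occurs with high probability on an open set of multi-input systems. A sufficiently large amplitude proportional to the state removes the effect.

The lower bound concerns this algorithm rather than all controllers. Its constants are not optimized, so the statement is informative only for many inputs. We do not prove a matching upper bound for $\beta<1$. It also remains open whether Theorem 2 has a counterpart under measurement noise.

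## Appendix

The following lemma shows that, early on, a Gaussian input almost always excites a nearly unused part of system (4).

**Lemma 4.** *Let $\eta\in(0,1)$, and let $g$ be the Gaussian vector used at an exploring step $t$.*

*(i) Suppose that $(N+4)(t+1)\le\eta^2m/800$. Then, conditionally on the past, $g$ is fresh with probability at least $1-6e^{-c'm}$, where $c'>0$ depends only on $\eta$.*

*(ii) Suppose that $g$ is fresh, and let $h$ be its component orthogonal to $U_t$. Then $|g|,|h|\in[0.9,1.1]$, and $d':=h/|h|$ is balanced. Moreover, the projection of every $x\in F_{d'}$ onto $W_t^{N+2}$ has norm at most $\eta|x|/2$.*

*Proof.* (i) The space $W_t$ is determined by the past and has dimension at most $(N+4)(t+1)$. Let $P_W$ be its orthogonal projector. For $i=0,1$, the variables $m|g^i|^2$ and $m|P_Wg^i|^2$ are chi-squared, with $m/2$ and at most $\eta^2m/800$ degrees of freedom, respectively. Freshness fails only if one of the former deviates from its mean by more than ten percent, or one of the latter exceeds $\eta^2m/400$. The Chernoff bound for chi-squared variables bounds each of these six tail probabilities by $e^{-c'm}$.

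(ii) Since $U_t\subseteq W_t\times W_t$, the vectors $g$ and $h$ have the same component orthogonal to $W_t\times W_t$. The component of $h$ in $W_t\times W_t$ is no longer than that of $g$, so its norm is at most $\sqrt2\,\eta/20$. It follows that $|h^i|^2\in[0.44,0.56]$ and $|P_Wh^i|\le\eta|h^i|/2$ for $i=0,1$. This gives the norm bounds and shows that $d'$ is balanced. Each block of a vector in $F_{d'}$ is a multiple of $h^0$ or $h^1$, which proves the last assertion. ∎
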